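# Smart Meter Privacy Beyond the Trapdoor Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case information leakage rate $\mathcal L$ of a smart meter is studied for a battery of capacity $\beta$, an arbitrary consumption process on $\{0,\dots,\alpha\}$, and policies that may use the whole consumption sequence. With $\lambda=(\beta+1)/\alpha$, the best previous bounds are $1/\lceil\lambda\rceil\le\mathcal L\le1/\lambda$. It is shown that neither is tight for any non-integer $\lambda>1$. For all $\lambda\ge1$,

$$\lambda+c\|\lambda\|\le 1/\mathcal L\le\lambda+1/3,$$

where $\|\lambda\|$ is the distance to the nearest integer and $c>0$ is a small absolute constant. For large batteries with a fixed nonzero fractional part of $\lambda$, the error of each previous bound has exact order $\lambda^{-2}$. For $\lambda\le1$, the rate is $\log_2(1+1/\lambda)+O(\lambda^2)$. For non-integer $\lambda>1$, the strict improvements extend to every limiting average consumption in $(0,\alpha)$.

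## I. Introduction

Frequent meter readings help a utility provider (UP) to balance the grid, but they also show when appliances are used [4]. A rechargeable battery lets a household separate the energy it buys from the energy it consumes. The protection obtained is commonly measured by the mutual information between the two sequences. It has been studied for memoryless and Markov consumption in [5], [6], and [7] surveys the area.

Guarantees that need no statistical model were introduced by Arrieta and Esnaola [1], who adapted the permuting-channel codes of Ahlswede and Kaspi [8]. Let $\alpha$ be the peak consumption, $\beta$ the battery capacity, and $\lambda=(\beta+1)/\alpha$. For $\lambda\ge1$, Theorems 1 and 2 of [1] place the worst-case leakage rate $\mathcal L$ between $1/\lceil\lambda\rceil$ and $1/\lfloor\lambda\rfloor$. The strongest bounds known to us are those stated by Arrieta, Esnaola and Effros [2, Theorem 3] (see also [3]), which give

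$$\frac1{\lceil\lambda\rceil}\le\mathcal L\le\frac1\lambda. \tag{1}$$

The covering theorem in [2] uses the rounded value $\lfloor\lambda\rfloor$. We compare with the stronger, unrounded bound (1), and reprove it along the way. Its right side corresponds to the exact entropy of Lipschitz functions found by Kolmogorov and Tikhomirov [9]. The two sides of (1) agree only when $\lambda$ is an integer.

In this work we show that both sides can be improved for every other $\lambda>1$.

- Theorem 1 gives $\mathcal L\le1/(\lambda+c\|\lambda\|)$ for all $\alpha$ and $\beta$, with an absolute constant $c>0$.
- Theorem 2 gives $\mathcal L\ge1/(\lambda+1/3)$ and $\mathcal L>1/\lceil\lambda\rceil$ for non-integer $\lambda>1$. Hence, at a fixed nonzero fractional part, the gain in Theorem 1 has the best possible order in $\lambda$.
- Theorems 3 and 4 determine $\mathcal L$ within $O(\lambda^2)$ for $\lambda\le1$.
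- Theorems 5 and 6 extend the first two results to a known limiting average consumption in $(0,\alpha)$.

The policies see the entire consumption sequence, as the model of [1] allows, whereas the particular policy of [1] looks only one block ahead. The constant $c$ is effective but very small. We do not determine the exact value of $\mathcal L$ for non-integer $\lambda>1$.

Throughout, $\log$ is binary, $H_2$ is the binary entropy in bits, and $h=H_2\ln2$. We write $\|t\|$ for the distance from $t$ to $\mathbb Z$, and $t_+=\max(t,0)$.

## II. Battery System Model

Fix integers $\alpha\ge1$, $\beta\ge0$ and $\gamma\ge\alpha$, and put $w=\beta+1$. In step $i=0,\dots,n-1$ the user consumes $x_i\in\mathcal X=\{0,\dots,\alpha\}$ and requests $y_i\in\{0,\dots,\gamma\}$. From a fixed initial charge $s_0\in\mathcal S=\{0,\dots,\beta\}$, the battery evolves as

$$s_i=s_0+\sum_{k<i}y_k-A_i(\mathbf x),\qquad A_i(\mathbf x)=\sum_{k<i}x_k.$$

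**Definition 1.** A request $\mathbf y$ is *stable* for $\mathbf x$ if $s_i\in\mathcal S$ for all $i\le n$. A *stable policy* is a conditional law $P_{Y^n|X^n}$ that produces only stable requests.

**Definition 2.** The *worst-case information leakage rate* is

$$\mathcal L=\limsup_{n\to\infty}\ \min_{P_{Y^n|X^n}\text{ stable}}\ \max_{P_{X^n}}\ \frac1nI(X^n;Y^n).$$

All our upper bounds are achieved by deterministic policies. All our lower bounds hold for the lower limit and against randomized policies, with a process that does not depend on the policy.

### A. Equivalence with a covering problem

**Definition 3.** A set $\mathcal C\subseteq\mathcal X^n$ is a *cluster* if $|A_i(\mathbf x)-A_i(\mathbf x')|<w$ for all $\mathbf x,\mathbf x'\in\mathcal C$ and $i\le n$. A *code* is a random cluster, possibly empty. The *weight* $W(\mathbf x)$ is the probability that it contains $\mathbf x$.

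The first lemma is the case of [2, Lemma 1] with a fixed initial charge.

**Lemma 1.** *A nonempty set of consumption sequences has a common stable request if and only if it is a cluster.*

*Proof.* Under a common request, the charges differ by $A_i(\mathbf x')-A_i(\mathbf x)$, which proves necessity. Conversely, take the cumulative request $(\max_{\mathbf x\in\mathcal C}A_i(\mathbf x)-s_0)_+$. It starts at zero, has increments in $\mathcal X$, and keeps every charge in $\mathcal S$. ∎

The second lemma is the usual passage from fractional to integral coverings (compare [10]).

**Lemma 2.** *For every code there is a deterministic stable policy such that, for every law of $X^n$,*

$$I(X^n;Y^n)\le\mathbb E\log\frac1{W(X^n)}+O(\log n).$$

*The implied constant depends only on $\alpha$.*

*Proof.* Mixing the code equally with a uniformly random singleton costs one bit and ensures $W\ge(\alpha+1)^{-n}/2$. Draw independent clusters, and let $J(\mathbf x)$ index the first one containing $\mathbf x$. For $b=1+n\ln(\alpha+1)$,

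$$\mathbb P[J(\mathbf x)>\lceil b/W(\mathbf x)\rceil]\le e^{-b}.$$

By the union bound, some realization has $J(\mathbf x)\le2b/W(\mathbf x)$ for all $\mathbf x$. Request the common sequence of cluster $J(\mathbf x)$. Comparison with the law proportional to $1/j$ gives

$$I(X^n;Y^n)\le H(J)\le\mathbb E\log J+\log(1+\ln\max J),$$

and $\ln\max J=O(n)$. ∎

We combine codes in two ways. A uniform mixture of $q$ codes gives each sequence at least $1/q$ of its largest weight. If a code has a random parameter $\xi$, then $\ln W\ge\mathbb E\ln W_\xi$ by Jensen's inequality.

## III. Privacy With an Arbitrary Energy Consumption

Put $N=n/\lambda$. Associate with $\mathbf x$ the function $u$ on $[0,N]$ that equals $A_i(\mathbf x)/w$ at each *sampling time* $i/\lambda$ and is linear in between. Both $u(t)$ and $v(t)=t-u(t)$ are nondecreasing. A set is a cluster exactly when any two of its functions $u$ differ by less than one at every sampling time. The *type* of $\mathbf x$ is

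$$\rho=\frac{u(N)}N=\frac{A_n(\mathbf x)}{n\alpha}.$$

It takes $n\alpha+1$ values. The *reflection* $x_i\mapsto\alpha-x_i$ preserves clusters, exchanges $u$ and $v$, and replaces $\rho$ by $1-\rho$.

For an offset $a\in(0,1)$, consider the levels $a,a+1,\dots$ that do not exceed $u(N)$. Their number $m$ satisfies $|m-\rho N|\le1$. Let $T_j$ be the first time at which $u$ reaches the $j$th level, and put

$$V_j=v(T_j),\qquad d_j=V_{j+1}-V_j.$$

Then $d_j\ge0$, $\sum_jd_j\le N$, and $T_{j+1}-T_j=1+d_j$.

**Lemma 3.** *Suppose that two sequences have the same type and that, for a common offset, $|T_j-T_j'|<1$ for all $j$ (equivalently, $|V_j-V_j'|<1$). Then $|u-u'|<1$ on $[0,N]$.*

*Proof.* If $u(t)\ge u'(t)+1$, some level $s$ lies in $(u'(t),u(t)]$. Slopes are at most one, so its hitting times satisfy $T\le t-(u(t)-s)$ and $T'\ge t+(s-u'(t))$. Thus $T'-T\ge1$, a contradiction. ∎

Each interval $[k,k+1)$, $0\le k\le\lfloor N\rfloor$, contains at most one $T_j$. By Lemma 3, sequences of one type that occupy the same intervals form a cluster. Choosing uniformly among the $\binom{\lfloor N\rfloor+1}{m}$ patterns gives the *basic code* for that type, with

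$$-\log W(\mathbf x)\le NH_2(\rho)+O(\log n). \tag{2}$$

This is a form of the covering in [9], and it yields the right side of (1).

### A. Upper bound on the information leakage rate

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. For all $\alpha\ge1$, $\beta\ge0$ and $s_0\in\mathcal S$, there are deterministic stable policies such that, uniformly over the laws of $X^n$,*

$$\frac1nI(X^n;Y^n)\le\frac1{\lambda+c\|\lambda\|}+O\!\left(\frac{\log n}n\right).$$

*The error term may depend on $\alpha$ and $\beta$.*

We derive the theorem from a statement about individual sequences.

**Proposition 1.** *For each $\rho_0\in(0,1/2)$ there is $c_0>0$, depending only on $\rho_0$, such that for all $\alpha,\beta,n$ some code satisfies*

$$-\log W(\mathbf x)\le N\left(H_2(\rho)-c_0\frac{\|\lambda\|}{\lambda}\mathbf 1[\rho_0\le\rho\le1-\rho_0]\right)+O(\log n)$$

*for all $\mathbf x$. The error term may depend on $\alpha,\beta,\rho_0$.*

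The proof has two stages. Lemma 4 shows that either (2) can be improved at $\mathbf x$, or nearly all the $d_j$ are close to integers. In the second case, the fractional parts of the crossing points are cheap to describe, and they identify the few instants at which neighbouring clusters are one unit apart. When $\lambda$ is not an integer, many of these instants are not sampling times, so the clusters can be merged.

Fix $\rho_0$ and a type $\rho\in[\rho_0,1-\rho_0]$. The *gain* of a code at a sequence of this type is

$$h(\rho)+\frac1N\ln W(\mathbf x).$$

In this subsection, $C$ denotes constants depending only on $\rho_0$. Terms $o(1)$ vanish as $n\to\infty$ with $\alpha,\beta,\rho_0,\varepsilon$ fixed, uniformly in $\rho$ and $\mathbf x$. The offset $a$ is uniform on $(0,1)$.

**Lemma 4.** *Let $0<\varepsilon<1$. For all sufficiently large $n$, there is a list of at most $C/\varepsilon$ codes for the type $\rho$ with the following property. If each of them has gain at most $\varepsilon$ at $\mathbf x$, then*

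$$\mathbb E_a\,\#\{j:\|d_j\|\ge s\}\le CN(\varepsilon/s)^{1/7}\qquad\text{for all }s>0. \tag{3}$$

*Proof.* For an integer $K\ge2$ and a non-integer $d>0$, write $k=\lceil d\rceil$ and $\sigma=\|d\|$, and define

$$\psi_K(d)=(1-k/K)_+\,(1-|K\sigma-k|)_+.$$

Set $\psi_K=0$ at integers. Let $\Psi_K=N^{-1}\mathbb E_a\sum_j\psi_K(d_j)\le1$. Split it as $\Psi_K^++\Psi_K^-$, where the first part collects the terms with $d_j=k-1+\sigma$ and the second collects the remaining terms, which have $d_j=k-\sigma$. We first prove

$$\Psi_K\le C(\varepsilon K)^{1/3}. \tag{4}$$

Put

$$\eta=\sqrt{\varepsilon K},\qquad M=\left\lceil\frac4{\rho_0}\ln\frac2\eta\right\rceil.$$

Choose $\eta_0\le1/2$, depending only on $\rho_0$, so that $\eta M\le1/4$ whenever $\eta\le\eta_0$. For $\eta>\eta_0$, (4) is trivial. For each remaining $K$, we put three codes on the list. All slots, columns and frames below are closed on the left and open on the right.

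*Step 1: spaced slots.* Cover $[0,N]$ by $F=\lceil N/(K+1)\rceil+1$ consecutive frames of length $K+1$. The first starts at $-\xi$, with $\xi$ uniform on $[0,K+1)$. Each frame independently receives one of two layouts:

- with probability $1-\eta$, it has $K+1$ unit slots;
- with probability $\eta$, it has $K$ unit slots, each followed by a gap of length $1/K$.

Mark every slot independently with probability $\rho$. Take the sequences of type $\rho$ that have one $T_j$ in each marked slot and none elsewhere. By Lemma 3 they form a cluster.

For a frame, let $R$ count the $T_j$ that fall in the gaps of its second layout. Then

$$W_{a,\xi}(\mathbf x)\ge\rho^m(1-\rho)^{F(K+1)-m}\prod_{\text{frames}}(1-\eta+\eta g),\qquad g=\frac{\mathbf 1[R=0]}{1-\rho}.$$

The factor before the product is $e^{-Nh(\rho)+o(N)}$. Let $\mathbb E$ average over $a$, $\xi$ and a uniformly chosen frame. Since the gain is at most $\varepsilon$,

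$$\mathbb E\ln(1-\eta+\eta g)\le C\eta^2+o(1). \tag{5}$$

The gaps occupy a fraction $1/(K+1)$ of the axis, so $\mathbb ER=\rho+o(1)$.

Suppose that $T_{j+1}-T_j=k+\sigma$. A frame has $(K-k)_+$ pairs of gaps whose displacement is $k+k/K$. For each pair, the positions of $T_j$ that put $T_j$ and $T_{j+1}$ in these two gaps have measure $(1/K-|\sigma-k/K|)_+$. Hence both points lie in gaps of one frame with probability at least $\psi_K(d_j)/(K+1)$. A frame contains at most $(R-1)_+$ such consecutive pairs of points, so

$$\mathbb E(R-1)_+\ge\Psi_K^+-o(1).$$

The identity $\mathbf 1[R=0]=1-R+(R-1)_+$ now gives $\mathbb Eg\ge1+\Psi_K^+-o(1)$. We have $|g-1|\le1/\rho_0$, and $\ln(1+t)\ge t-t^2$ for $t\ge-1/2$. Therefore (5) gives, for large $n$,

$$\Psi_K^+\le C\eta. \tag{6}$$

*Step 2: crowded crossings.* Call $j$ *crowded* if $j+M\le m$ and $V_{j+M}-V_j<1/2$. Let $\kappa N$ be the expected number of crowded indices.

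Cover $[0,(1-\rho)N]$ by $\lceil(1-\rho)N\rceil+1$ unit columns, with a uniform random shift. Give each column an independent count $r\ge0$ with law

$$(1-\eta)(1-\rho)\rho^r+\eta(1-\sqrt\rho)\rho^{r/2}.$$

The sequences of type $\rho$ whose $V_j$ have these column counts form a cluster, again by Lemma 3.

The law $(1-\rho)\rho^r$ would give weight $e^{-Nh(\rho)+o(N)}$. Relative to it, a column contributes a factor of at least $\max\{1-\eta,\ \eta\rho^{-r/2}/2\}$. The logarithm of this factor is always at least $-2\eta$. It is at least $\rho_0r/4$ when $r>M$, because $\ln(1/\rho)\ge\rho_0$.

If $j$ is crowded, the column of $V_j$ contains more than $M$ points with probability at least $1/2$. Thus $\varepsilon\ge\rho_0\kappa/8-2\eta-o(1)$. Since $\varepsilon\le\eta$, for large $n$ we obtain

$$\kappa\le C\eta. \tag{7}$$

*Step 3: overlapping columns.* Cover $[0,(1-\rho)N]$ by $F=\lceil(1-\rho)N/K\rceil+1$ frames of length $K$. The first starts at $-\xi$, with $\xi$ uniform on $[0,K)$. Each frame independently receives one of two layouts:

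- with probability $1-\eta$, it has $K$ unit columns;
- with probability $\eta$, it has $K+1$ unit columns, starting at positions $i(1-1/K)$, $0\le i\le K$, within the frame.

The second layout has $K$ disjoint overlaps, each of length $1/K$. Give each column an independent count with law $(1-\rho)\rho^r$. If the counts sum to $m$, assign the indices $1,\dots,m$ to the columns in order, according to the counts. The cluster consists of the sequences of type $\rho$ for which each $V_j$ lies in its assigned column. Otherwise the cluster is empty.

For a frame, let $r_1,\dots,r_K$ count the $V_j$ in the overlaps of its second layout. The points of overlap $i$ can be divided, in order, between its two columns in $1+r_i$ ways. Different divisions give different counts. Hence

$$W_{a,\xi}(\mathbf x)\ge\rho^m(1-\rho)^{FK}\prod_{\text{frames}}(1-\eta+\eta g),\qquad g=(1-\rho)\prod_{i=1}^K(1+r_i).$$

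As in Step 1, it follows that (5) holds for this $g$.

Put $R=\sum_ir_i$, $\bar R=\sum_i\min(r_i,M)$ and $D=\#\{i:r_i>0\}$. We claim that

$$\mathbb ER=\frac\rho{1-\rho}+o(1),\qquad \mathbb E(R-\bar R)\le\frac\kappa{1-\rho}+o(1),\qquad \mathbb E(D-1)_+\ge\frac{\Psi_K^-}{1-\rho}-o(1).$$

The first relation holds because each point lies in an overlap with probability $1/K$. For the second, the first $(r_i-M)_+$ indices in overlap $i$ are crowded, and being crowded does not depend on $\xi$. For the third, a frame has $(K-k)_+$ pairs of overlaps whose displacement is $k-k/K$. So if $d_j=k-\sigma$, the points $V_j,V_{j+1}$ lie in distinct overlaps of one frame with probability at least $\psi_K(d_j)/K$. By monotonicity, a frame contains at most $(D-1)_+$ such pairs of points.

Define $z=(1-\rho)(1+\bar R+(D-1)_+)$. Expanding the product in $g$ shows that $z\le g$, and the three relations give

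$$\mathbb Ez\ge1+\Psi_K^--\kappa-o(1).$$

Also, $z\le2M\max(D,1)$ and $g\ge\rho_02^D$. With $D_0=\lceil6\ln(1/(\eta\rho_0))\rceil$, we have

$$\ln(1-\eta+\eta g)\ge\eta(z-1)-(2\eta MD_0)^2.$$

For $D\le D_0$, this follows from $\ln(1+t)\ge t-t^2$. For $D>D_0$, it follows from $\ln(\eta g)\ge D/2\ge2\eta MD\ge\eta z$.

Taking expectations and using (5) and (7) gives $\Psi_K^-\le C\eta\ln^4(1/\eta)\le C\eta^{2/3}$ for large $n$. Together with (6), this proves (4).

*Step 4: summing over $K$.* Let $d>0$ be a non-integer. The interval $[k/\sigma,(k+1/2)/\sigma]$ contains at least $1/(4\sigma)$ integers $K$. Each satisfies $2k\le K\le2k/\sigma$ and $\psi_K(d)\ge1/4$. Consequently,

$$\sum_{2\le K\le2k/\sigma}\frac{\psi_K(d)}K\ge\frac1{32k}.$$

For a positive integer $J$, at most $N/J$ indices have $\lceil d_j\rceil>J$. Therefore, by (4),

$$\frac1N\mathbb E_a\#\{j:\|d_j\|\ge s\}\le\frac1J+32J\sum_{2\le K\le2J/s}\frac{\Psi_K}K\le\frac1J+CJ^{4/3}(\varepsilon/s)^{1/3}.$$

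For $s\ge\varepsilon$, the choice $J=\lceil(s/\varepsilon)^{1/7}\rceil$ gives (3). For $s<\varepsilon$, (3) is trivial. ∎

*Proof of Proposition 1.* For integer $\lambda$, mix the basic codes of all types. Otherwise put

$$Q=\lceil3\lambda/\|\lambda\|\rceil\le4\lambda/\|\lambda\|,\qquad\varepsilon=c_1/Q,$$

where $c_1\in(0,1)$ will depend only on $\rho_0$. Take the codes of Lemma 4 for type $\rho$, and the reflections of those for type $1-\rho$. Suppose that all have gain at most $\varepsilon$ at $\mathbf x$. Then (3) holds both for the crossings of $u$ and for those of $v$. We construct one more code, independent of $\mathbf x$, whose gain at every such $\mathbf x$ exceeds $\varepsilon$.

*Words and phases.* Draw independent uniform offsets $a,b\in(0,1)$, and consider the grid of lines $u\in a+\mathbb Z$ and $v\in b+\mathbb Z$. Almost surely, none of the finitely many curves $(u(t),v(t))$ meets a grid vertex, and none is on a grid line at a sampling time.

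Write a letter $\mathsf u$ whenever $u$ crosses a level, and a letter $\mathsf v$ whenever $v$ does. The resulting word has length $\ell=N+O(1)$, determined by $a,b,\rho$. The *phase* $\phi_i$ of letter $i$ is the fractional part of $v-b$ at that crossing if the letter is $\mathsf u$, and of $u-a$ if it is $\mathsf v$.

Let $z_i\in\{0,\dots,Q-1\}^2$ hold the values $\lfloor Q\phi\rfloor$ for the latest $\mathsf u$ and the latest $\mathsf v$ among the first $i$ letters. A coordinate is zero until its letter first occurs. For $1\le i<\ell$, put

$$t_i=a+b+i-2+\frac{z_{i+1,1}+z_{i+1,2}}Q.$$

Call the pair of positions $(i,i+1)$ *free* if $[t_i,t_i+2/Q]$ contains no multiple of $1/\lambda$.

If $z_{i+1}=z_{i+2}$, then $t_{i+1}=t_i+1$, and at least one of $(i,i+1)$ and $(i+1,i+2)$ is free. Otherwise, two multiples of $1/\lambda$ would have a difference within $2/Q$ of one. This would give $\|\lambda\|\le2\lambda/Q$, contrary to the choice of $Q$.

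Divide the positions into consecutive triples. In each triple, *select* the first free pair, if there is one. The selected pairs are disjoint and depend only on $a,b$ and $(z_i)$. Their number $S$ satisfies

$$S\ge\lfloor\ell/3\rfloor-\#\{i:z_i\ne z_{i-1}\}. \tag{8}$$

The *description* of a sequence consists of $(z_i)$ and its word, with each selected pair that reads $\mathsf{uv}$ or $\mathsf{vu}$ replaced by a single symbol $*$.

*Sequences of type $\rho$ with the same description form a cluster.* Take two such sequences, and suppose that $u(t)\ge u'(t)+1$ at a sampling time $t$. Then $v(t)\le v'(t)-1$.

Let $P_i$ and $P_i'$ be the lower left corners of the grid cells occupied after $i$ letters. They coincide unless $(i,i+1)$ is a selected pair on which the two words have opposite orders. No two of these exceptional indices are adjacent. Thus, if $i\ne i'$, the two paths of corners coincide at some index between $i$ and $i'$ inclusive, and $P_i,P'_{i'}$ are comparable coordinatewise.

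The corners at time $t$ are not comparable. Hence they have the same exceptional index $i$, and the first word reads $\mathsf{uv}$ there while the second reads $\mathsf{vu}$. Write $(p,q)=P_{i-1}=P'_{i-1}$, so that $p+q+1=a+b+i-2$. At time $t$, both curves are between their crossings $i$ and $i+1$. By monotonicity,

$$u\le p+1+\phi_{i+1},\qquad v\ge q+\phi_i,\qquad u'\ge p+\phi'_i,\qquad v'\le q+1+\phi'_{i+1}.$$

Using $u\ge u'+1$, $v\le v'-1$ and $t=u+v$, we obtain

$$p+q+1+\phi_i+\phi_i'\le t\le p+q+1+\phi_{i+1}+\phi'_{i+1}.$$

Each side contains one $\mathsf u$-phase and one $\mathsf v$-phase, whose quantized values are recorded in the common $z_{i+1}$. Therefore $t\in[t_i,t_i+2/Q]$. This is impossible, because the pair is free.

*Weights of the descriptions.* Put $\eta=\rho_0/48$. Draw the $2\ell$ coordinate increments of $(z_i)$ independently modulo $Q$. Give zero the probability $1-\eta$, and give each residue at cyclic distance $e\ge1$ from zero the probability $\eta/(4e^2)$. These sum to less than one, and the remainder goes to the empty cluster.

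Next draw the word. At an unselected position, use probabilities $\rho$ and $1-\rho$ for $\mathsf u$ and $\mathsf v$. At a selected pair, give $\mathsf{uu}$, $*$ and $\mathsf{vv}$ the probabilities

$$\frac{\rho^2}{1-\rho(1-\rho)},\qquad\frac{\rho(1-\rho)}{1-\rho(1-\rho)},\qquad\frac{(1-\rho)^2}{1-\rho(1-\rho)}.$$

Since $\rho(1-\rho)\ge\rho_0/2$, the word of $\mathbf x$ then has log-probability at least $-Nh(\rho)+\rho_0S/2-o(N)$.

It remains to bound the cost of $(z_i)$. Fix $a$. The phases of the $j$th and $(j+1)$st letters $\mathsf u$ are at circular distance $\|d_j\|$. Put $y=Q\|d_j\|$. Over the choice of $b$, their quantized values differ with probability at most $\min(1,y)$, and their cyclic distance is at most $1+y$. Moreover,

$$\min(1,y)\ln\frac{4(1+y)^2}\eta\le C\ln(1+y).$$

By (3),

$$\mathbb E_a\sum_j\ln(1+Q\|d_j\|)\le CN(\varepsilon Q)^{1/7}\int_0^\infty\frac{y^{-1/7}}{1+y}\,dy\le CNc_1^{1/7}.$$

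The same holds for the letters $\mathsf v$, and the first letter of each kind costs $o(N)$. Thus the expected negative log-probability of the nonzero increments is at most $CNc_1^{1/7}+o(N)$, and so is their expected number. The zero increments cost at most $4\eta\ell$. With (8), the gain is at least

$$\frac{\rho_0}6-4\eta-Cc_1^{1/7}-o(1)=\frac{\rho_0}{12}-Cc_1^{1/7}-o(1).$$

Choose $c_1\le\rho_0/48$ with $Cc_1^{1/7}\le\rho_0/48$. For large $n$, this gain exceeds $\varepsilon$.

Every sequence with type in $[\rho_0,1-\rho_0]$ therefore has gain above $\varepsilon\ge c_1\|\lambda\|/(4\lambda)$ under one of our codes. Mix all of them, over all types, together with the basic codes. There are $O(n)$ codes, so the proposition follows with $c_0=c_1/4$. ∎

*Proof of Theorem 1.* Apply Proposition 1 with $\rho_0=1/4$, and put $c=\min(c_0,0.18)$. Outside $[1/4,3/4]$ we have $H_2(\rho)<0.82$, and always $\|\lambda\|\le\lambda$. Hence every sequence satisfies

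$$-\log W(\mathbf x)\le N(1-c\|\lambda\|/\lambda)+O(\log n).$$

Now use Lemma 2 and $1-t\le1/(1+t)$. ∎

### B. Tightness of the upper bound

The worst-case process of [1] concatenates two blocks of length $\lceil\lambda\rceil$. Blocks of unequal length lose less to rounding.

**Theorem 2.** *Let $\lambda>1$ have fractional part $\theta\in(0,1)$, and put $k_0=\lceil1/(1-\theta)\rceil$. Then*

$$\frac1{\mathcal L}\le\min\left\{\lceil\lambda\rceil-2^{-k_0},\ \ \lambda+\frac13,\ \ \lfloor\lambda\rfloor+\frac1{\lfloor\log(1+1/\theta)\rfloor}\right\}.$$

Call a family of finite consumption blocks *separated* if the cumulative sums of any two differ by at least $w$ at some index not exceeding either length.

**Lemma 5.** *Let the consumption concatenate i.i.d. blocks from a separated family, with finite entropy $H$ and finite mean length $\bar n$. Then every sequence of stable policies has $\liminf_n I(X^n;Y^n)/n\ge H/\bar n$.*

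*Proof.* Let $Z$ list the blocks completed within $n$ steps. If two realizations give different lists, then at their first disagreement at least one of the two blocks is completed. Their cumulative sums therefore differ by at least $w$ by time $n$. By Lemma 1, $Z$ is a function of $Y^n$ as well as of $X^n$, so $I(X^n;Y^n)\ge H(Z)$.

The probability of a list is at most the product of the probabilities of its blocks. The strong law of large numbers and Fatou's lemma give $\liminf_n H(Z)/n\ge H/\bar n$. ∎

*Proof of Theorem 2.* We use two families.

*Ramps.* For $k\ge1$, let block $k$ have length $\lceil k\lambda\rceil$ and cumulative sums $\min\{i\alpha,(k-1)w\}$. At its last index, block $k$ has sum $(k-1)w$, while every later block has sum at least $kw$. So the family is separated.

For $0<s\le1/2$, choose block $k$ with probability $(1-s)s^{k-1}$. The entropy is $H_2(s)/(1-s)$ and the mean length is $\nu(s)/(1-s)$, where

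$$\nu(s)=(1-s)^2\sum_{k\ge1}s^{k-1}\lceil k\lambda\rceil.$$

Lemma 5 gives a leakage rate of at least $H_2(s)/\nu(s)$. Since $\lceil k\lambda\rceil=k\lceil\lambda\rceil-\lfloor k(1-\theta)\rfloor$,

$$\lambda\le\nu(s)\le\lceil\lambda\rceil-(1-s)s^{k_0-1}\le\lceil\lambda\rceil-s^{k_0}. \tag{9}$$

Taking $s=1/2$ proves the first bound.

*Trees.* Put $l=\lfloor\lambda\rfloor$ and $r=w-l\alpha=\theta\alpha$. Take a complete binary prefix code with $q\le1+1/\theta$ words, numbered $0,\dots,q-1$ in lexicographic order. Block $j$ begins with the symbol $jr\le\alpha$. It continues with $l$ zeros for each bit $0$ of word $j$, and $l$ symbols $\alpha$ for each bit $1$.

For $j<j'$, the cumulative sums after the first differing bit differ by $(j'-j)r+l\alpha\ge w$. So this family is separated too. Give a word of length $i$ probability $2^{-i}$. If the entropy is $H$, the mean block length is $1+lH$, and therefore

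$$1/\mathcal L\le l+1/H.$$

Taking all words of length $\lfloor\log(1+1/\theta)\rfloor$ proves the third bound.

For the second bound with $\theta\le1/2$, use the following codes. In each case $1/H\le\theta+1/3$.

| Range of $\theta$ | Word lengths | $H$ |
|---|---|---|
| $(0,1/7]$ | eight of length 3 | $3$ |
| $(1/7,1/5]$ | $2,2,3,3,3,3$ | $5/2$ |
| $(1/5,1/3]$ | $2,2,2,2$ | $2$ |
| $(1/3,1/2]$ | $1,2,2$ | $3/2$ |

For $\theta=1/2+\delta$ with $0<\delta<1/2$, use the ramps. Write $\lceil k\theta\rceil=\lfloor k/2\rfloor+1+e_k$. Then $e_k=\lceil k\delta-1/2\rceil\le2k\delta$ for odd $k$, and $e_k=\lceil k\delta\rceil-1\le k\delta$ for even $k$. Also $e_1=e_2=0$. Summing gives

$$\nu(1/2)=l+\frac12\sum_{k\ge1}2^{-k}\lceil k\theta\rceil\le l+\frac56+\frac{29}{36}\delta\le\lambda+\frac13.\qquad∎$$

For integer $\lambda$, (1) gives $\mathcal L=1/\lambda$. Combining this with Theorems 1 and 2 yields the following.

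**Corollary 1.** *For $\lambda\ge1$,*

$$\lambda+c\|\lambda\|\le1/\mathcal L\le\lambda+1/3,$$

*and either side of (1) is attained if and only if $\lambda$ is an integer. If $\lambda\to\infty$ with a fixed fractional part $\theta\ne0$, then*

$$\frac1\lambda-\mathcal L=\Theta(\lambda^{-2}),\qquad\mathcal L-\frac1{\lceil\lambda\rceil}=\Theta(\lambda^{-2}),$$

*with constants depending only on $\theta$.*

For example, suppose that the battery holds exactly one step of peak consumption, so that $\beta=\alpha$. The lower bound in (1) is then $1/2$. Theorem 2 shows that $\mathcal L\to1$ as $\alpha\to\infty$.

## IV. Privacy With a Small Battery

Now let $\lambda\le1$, a range in which the upper bound of [1] is vacuous unless $\lambda=1$. Put $\Lambda=1/\lambda$ and $k=\lfloor\Lambda\rfloor$. Consuming only multiples of $w$ gives $\mathcal L\ge\log(1+k)$. Grouping sequences by the values $\lfloor A_i/w\rfloor$ gives $\mathcal L\le\log(1+\lceil\Lambda\rceil)$. For non-integer $\Lambda$, these elementary bounds differ by order $\lambda$. We show that this rounding can be removed up to $O(\lambda^2)$. Implied constants in this section are absolute.

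Both proofs interpolate between the lattices $\mathbb Z$ and $\Lambda+\mathbb Z$. Let

$$\omega=\frac\pi{2\Lambda},\qquad f(t)=\cos^2(\omega t),\qquad Z=2\sum_{j=0}^kf(j).$$

Then $f(\Lambda-t)=\sin^2(\omega t)=1-f(t)$. With $\zeta=2(\Lambda-k)-1\in[-1,1)$, the Dirichlet kernel formula gives

$$Z=k+\frac32+\frac{\sin(\zeta\omega)}{2\sin\omega}=1+\Lambda+O(\omega^2). \tag{10}$$

### A. Upper bound on the information leakage rate

**Theorem 3.** *For $\lambda\le1$, $\ \mathcal L\le\log(1+1/\lambda)+O(\lambda^2)$.*

*Proof.* Let $\tilde f=f+4\omega^2$ and $\tilde Z=2\sum_{j=0}^{k+1}\tilde f(j)$. Since $f(k+1)\le\omega^2$, (10) gives $\tilde Z\le(1+\Lambda)(1+O(\omega^2))$.

We first show that, for every integer $j$ and $t=j+\tau$ with $0\le\tau\le1$,

$$\tilde f(j)^{1-\tau}\tilde f(j+1)^\tau\ge f(t). \tag{11}$$

The function $\sqrt{\tilde f}$ is $\omega$-Lipschitz and at least $2\omega$. Hence $\tilde f\ge\tilde f(t)/4$ on $[j,j+1]$. Since $|f''|\le2\omega^2$ and $(f')^2\le4\omega^2f$, on this interval

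$$(\ln\tilde f)''\ge-6\omega^2/\tilde f\ge-24\omega^2/\tilde f(t).$$

The linear interpolant of $\ln\tilde f$ at $t$ is thus at least $\ln\tilde f(t)-3\omega^2/\tilde f(t)$. Its exponential is at least $\tilde f(t)-3\omega^2\ge f(t)$, which proves (11).

Draw $B_0$ uniformly from $(-1,0]$. Draw $n$ independent pairs $(\xi_i,j_i)\in\{0,1\}\times\{0,\dots,k+1\}$, each pair having probability $\tilde f(j_i)/\tilde Z$. Set $B_{i+1}=B_i+j_i$ if $\xi_i=0$, and $B_{i+1}=B_i+\Lambda-j_i$ if $\xi_i=1$. The sequences with

$$\delta_i:=A_i(\mathbf x)/w-B_i\in[0,1)\qquad(0\le i\le n)$$

form a cluster.

Fix $\mathbf x$ and the labels $\xi_i$, and put $t_i=x_i/w$. For each $B_0$, exactly one choice of the $j_i$ puts $\mathbf x$ in this cluster:

$$j_i=\lfloor t_i+\delta_i\rfloor\ \text{ if }\xi_i=0,\qquad j_i=\lceil\Lambda-t_i-\delta_i\rceil\ \text{ if }\xi_i=1.$$

These values lie in $\{0,\dots,k+1\}$. Each $\delta_i$ is a fixed rotation of $\delta_0$ modulo one, so it is uniform. Hence $j_i$ is an unbiased rounding of $t_i$, or of $\Lambda-t_i$, to a neighbouring integer. Apply Jensen's inequality over $B_0$, use (11), and sum over the labels. This gives

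$$W(\mathbf x)\ge\prod_{i=0}^{n-1}\frac{f(t_i)+f(\Lambda-t_i)}{\tilde Z}=\tilde Z^{-n}.$$

Lemma 2 completes the proof. ∎

### B. Tightness of the upper bound

**Theorem 4.** *For $\lambda\le1$, there is an i.i.d. consumption process for which every sequence of stable policies satisfies*

$$\liminf_n\frac1nI(X^n;Y^n)\ge\log(1+1/\lambda)-O(\lambda^2).$$

*Proof.* For $j=0,\dots,k$, put mass $f(j)/Z$ on each of $jw$ and $\alpha-jw$, adding masses that coincide. Call this law $P$. For an integer $y$, define a matrix on $\mathcal S\times\mathcal S$ by $M_y(s,s')=ZP(y+s-s')$. We bound its Euclidean operator norm by a Schur-test argument.

With $t=(y+s-s')/w$,

$$M_y(s,s')\le f(t)\,\mathbf 1[y+s-s'\equiv0]+(1-f(t))\,\mathbf 1[y+s-s'\equiv\alpha],$$

where congruences are modulo $w$. Each congruence defines a permutation of $\mathcal S$.

Put $t_1=(y+2s-\beta)/w$ and $t_2=(y-2s'+\beta)/w$. Their mean is $t$, and $d=(t_1-t_2)/2$ satisfies $|d|<1$. By the Cauchy–Schwarz inequality,

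$$f(t)=\cos(\omega t_1)\cos(\omega t_2)+\sin^2(\omega d)\le\sqrt{(f(t_1)+\omega^2)(f(t_2)+\omega^2)}.$$

The analogous identity for sines gives the same inequality for $1-f$. Note that $t_1$ does not depend on $s'$, and $t_2$ does not depend on $s$. Apply the arithmetic–geometric mean inequality along each permutation and add the results. For nonnegative vectors $\mathbf a,\mathbf b$,

$$\mathbf a^{\mathsf T}M_y\mathbf b\le\frac{1+2\omega^2}2\left(\sum_sa_s^2+\sum_sb_s^2\right).$$

Thus $M_y$ has operator norm at most $1+2\omega^2$.

For a fixed $\mathbf y$, the probability that it is stable for $X^n$ is

$$Z^{-n}\,\mathbf e_{s_0}^{\mathsf T}M_{y_0}\cdots M_{y_{n-1}}\mathbf 1\le\sqrt w\left(\frac{1+2\omega^2}Z\right)^n.$$

Given $Y^n=\mathbf y$, the consumption is supported on this event. Its divergence from the prior law is therefore at least the negative logarithm of this bound. Averaging over $\mathbf y$ gives

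$$I(X^n;Y^n)\ge n\log\frac Z{1+2\omega^2}-\frac12\log w,$$

and (10) finishes the proof. ∎

## V. Privacy With an Average Energy Constraint

Let $\mu_n=\mathbb EA_n(X^n)/n$, and suppose that $\mu_n\to p\alpha$ with $0<p<1$. In this limit, for $\lambda\ge1$, Theorems 3 and 4 of [1] give the guarantee $H_2(p)/\lfloor\lambda\rfloor$ and a process that leaks $H_2(p)/\lceil\lambda\rceil$.

### A. Upper bound on the information leakage rate

**Theorem 5.** *For each $p\in(0,1)$ there is $c_p>0$, depending only on $p$, with the following property. For all $\alpha,\beta,s_0$, there are deterministic stable policies such that every consumption process with $\mu_n\to p\alpha$ satisfies*

$$\limsup_n\frac1nI(X^n;Y^n)\le\frac{H_2(p)}{\lambda+c_p\|\lambda\|}.$$

*Proof.* Use Proposition 1 with $\rho_0=\min(p,1-p)/2$, and put $c_p=\min(c_0,2\rho_0^2)$. Since $H_2''\le-4$,

$$H_2(\rho)\le H_2(p)+H_2'(p)(\rho-p)-2(\rho-p)^2.$$

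Outside $[\rho_0,1-\rho_0]$ we have $|\rho-p|\ge\rho_0$. Hence, for every $\mathbf x$,

$$-\log W(\mathbf x)\le N\left(H_2(p)+H_2'(p)(\rho-p)-c_p\frac{\|\lambda\|}\lambda\right)+O(\log n).$$

The mean of $\rho-p$ tends to zero. The claim follows from Lemma 2, $H_2(p)\le1$ and $1-t\le1/(1+t)$. ∎

### B. Tightness of the upper bound

**Theorem 6.** *Let $\lambda>1$ be a non-integer, let $k_0$ be as in Theorem 2, and let $p\in(0,1)$. There is a consumption process with $\mu_n\to p\alpha$ for which every sequence of stable policies satisfies*

$$\liminf_n\frac1nI(X^n;Y^n)\ge\frac{H_2(p)}{\lceil\lambda\rceil-\min(p,1-p)^{k_0}}.$$

*Proof.* Reflection preserves separated families, so we may assume $p\le1/2$. A ramp with parameter $s$ has mean energy $ws/(1-s)$. By the strong law and bounded convergence, the ramp process satisfies

$$\mu_n/\alpha\to p(s):=\lambda s/\nu(s)\le s.$$

The function $p(s)$ is continuous and tends to zero with $s$.

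If $p\le p(1/2)$, choose $s\in[p,1/2]$ with $p(s)=p$. The leakage rate is at least $H_2(s)/\nu(s)$, and (9) gives the claim.

If $p(1/2)<p\le1/2$, choose at random between the process with $s=1/2$ and its reflection, with probabilities that make the limiting mean $p\alpha$. For a fixed policy, mutual information is concave in the input law. The rate is therefore at least $1/\nu(1/2)$, and (9) applies again. ∎

For fixed $p$ and a fixed nonzero fractional part of $\lambda$, Theorems 5 and 6 show that the best guarantee differs from both $H_2(p)/\lambda$ and $H_2(p)/\lceil\lambda\rceil$ by exact order $\lambda^{-2}$ as $\lambda\to\infty$.

## VI. Conclusion

For policies with access to the whole consumption sequence and $\lambda\ge1$, the rate $\alpha/(\beta+1)$ is optimal exactly when $\alpha$ divides $\beta+1$. In every other case, the policy can do better by exploiting the fact that the battery is constrained only at the sampling times. At a fixed nonzero fractional part of $\lambda$, this saving has exact order $\lambda^{-2}$. For $\lambda\le1$, the rate is $\log(1+1/\lambda)$ within $O(\lambda^2)$. The exact coefficient of the $\lambda^{-2}$ term, and the look-ahead needed to obtain it, remain open here.
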